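# Sharp Short-Time Limits on Gaussian Propagation of Attitude and Angular Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty in the attitude and angular momentum of a rigid body is often propagated as a Gaussian on a Lie group. This paper studies how accurate such a description can be at a short time $t$. The initial state is known, the torque noise is white and nondegenerate, and the error is the Kullback–Leibler divergence. For a nonspherical body under isotropic noise, the best Gaussians on the cotangent bundle group and on the direct product group both have error of order $t^3$, and both constants are computed. For general noise, order $t^3$ is unavoidable for every model in which momentum is Gaussian given attitude, unless the inverse noise covariance defines a first integral of Euler's equations. An explicit time-independent chart, depending only on the inertia and the noise, nevertheless has error $O(t^5)$. For a nonspherical body under isotropic noise, no time-independent chart has error $o(t^5)$ for all dampings. If that body is undamped, has no deterministic torque and starts at rest, the optimal order over such charts is $t^6$.

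## I. Introduction

Filters for spacecraft and aerial robots must carry a probability distribution forward between measurements. On a Lie group the usual choice is a Gaussian in exponential coordinates [3], [4], and the choice of coordinates strongly affects the fit [5].

In [1], Jayaraman, Ye and Chirikjian apply this idea to a rigid body under random torques. They place attitude and angular momentum in the cotangent bundle group of $SO(3)$, which absorbs the gyroscopic term, and report a better likelihood than an extended Kalman filter (EKF) in simulations. In [2], the same authors derive exact moment equations on unimodular groups and apply them on the direct product group. Neither paper determines how good the best Gaussian on these groups is, or whether other coordinates would do much better.

Noise-free group-affine dynamics preserve Gaussians exactly [6], [7]. For other dynamics, [7] recommends a group law that comes as close to this property as possible. In [8], the third moment lost by a Gaussian closure is computed for a product of two uncertain poses. The matrix Fisher–Gaussian distribution [9] changes the attitude marginal but keeps the vector variable conditionally Gaussian. We know of no earlier lower bound on the likelihood error of these models for the dynamics of [1].

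Our tools are classical. The splitting of Wiener space used below goes back to Bismut [10], and small-time expansions of kinetic heat kernels appear in [11], [12]. Expanding relative entropy in Hermite coefficients is familiar from the central limit theorem [13], and removing skewness by a polynomial transformation is familiar in statistics [14]. The difficulty here is that one chart must serve at all small times, although the attitude and momentum errors grow at different rates.

*Contributions*: All results concern $t\to0$, a known initial state and nondegenerate noise.

1. For a nonspherical body under isotropic noise, the group of [1] improves on the direct product by a constant factor only. No choice of mean and covariance changes the order $t^3$ (Theorem 1).
2. We find the exact $t^3$ coefficient for the best conditionally Gaussian model under any noise. We also find the optimal order for nonspherical bodies under isotropic noise (Theorem 2).
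3. We construct a time-independent chart with error $O(t^5)$ for every body and noise. It uses only the linearized covariance (Theorem 3).
4. We show that the exponent 5 cannot be raised by any time-independent chart that is also independent of the damping (Theorem 4).

## II. Background

For $x\in\mathbb R^3$ let $\hat xv=x\times v$, and let $\log^\vee$ invert $x\mapsto e^{\hat x}$ on $|x|<\pi$. The right Jacobian of $SO(3)$ satisfies

$$J_r(x)=\mathbb I-\tfrac12\hat x+\tfrac16\hat x^2-\cdots,\qquad J_r(-x)=e^{\hat x}J_r(x),\qquad J_r(x)\hat x=\mathbb I-e^{-\hat x}.\tag{1}$$

For a probability density $p$ and a positive integrable function $q$,

$$\mathrm{KL}\Big(p\,\Big\|\,q\big/\!\textstyle\int q\Big)\le\displaystyle\int\Big(p\log\frac pq-p+q\Big),\tag{2}$$

with equality if $\int q=1$. The integrand is nonnegative. Where $p>0$ it equals $p\,\psi(\log(q/p))$, with $\psi(r)=e^r-1-r$. We have $\psi(r)\sim r^2/2$ at zero and $\psi(r)\ge\frac13\min(r^2,1)$.

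For a homogeneous polynomial $f=\sum f_\alpha v^\alpha$ put $\|f\|^2=\sum\alpha!\,f_\alpha^2$. By orthogonality of Hermite polynomials, this is the squared distance from $f$ to the polynomials of lower degree, in $L^2$ of the standard Gaussian.

Polynomials of bounded degree that converge locally in measure also converge coefficientwise, because a nonzero polynomial vanishes only on a null set. A quantity is *negligible* if it is $O(t^n)$ for every $n$. We write $\rho=\log(1/t)$, so Gaussian tails beyond $\rho$ are negligible.

## III. Problem Formulation

Consider a rigid body with inertia $I=\mathrm{diag}(I_1,I_2,I_3)$, a constant damping matrix $C$, a smooth deterministic torque $N^*(t)$ and an invertible noise matrix $B$. As in [1],

$$\dot R=R\,\widehat{I^{-1}\ell},\qquad d\ell=(\ell\times I^{-1}\ell-CI^{-1}\ell+N^*)\,dt+B\,dW.\tag{3}$$

The initial state is deterministic. The cross product is orthogonal to $\ell$, so Itô's formula and Gronwall's inequality bound every moment of $\ell$ on $[0,1]$.

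The *error* of a model $q$ is $\mathcal D_t(q)=\mathrm{KL}(u_t\|q)$, where $u_t$ is the law of the state at time $t$. This is the expected excess negative log-likelihood of $q$. For a family of models, $\mathcal D_t$ denotes the infimum over the family.

Let $(R^*,\ell^*)$ be the noise-free solution, and put $\omega^*=I^{-1}\ell^*$ and $K=I^{-1}B$. We use the error coordinates and their scaled versions

$$X=K^{-1}\log^\vee(R^{*T}R),\quad V=B^{-1}(\ell-\ell^*),\qquad y=(\xi,\eta)=(t^{-3/2}X,\;t^{-1/2}V).$$

Define

$$E(v)=B^{-1}(Bv\times Kv),\qquad [v,w]=K^{-1}(Kv\times Kw),\qquad S(v)=v\cdot E(v),$$

and let $E(v,w)$ be the symmetric bilinear map with $E(v,v)=E(v)$. Put $\varepsilon=t^{3/2}$. By (1), in the rescaled time $s\in[0,1]$,

$$d\xi=\big(K^{-1}J_r^{-1}(\varepsilon K\xi)K\eta+tG\xi\big)ds,\qquad d\eta=\big(\varepsilon E(\eta)+tL\eta\big)ds+dW.\tag{4}$$

Here $G=-K^{-1}\hat\omega^*K$ and $L=B^{-1}(\hat\ell^*I^{-1}-\hat\omega^*-CI^{-1})B$ are evaluated at time $st$.

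Setting $\varepsilon=0$ in (4) gives the linearized model. Its endpoint has a centered Gaussian density $\phi_t$, whose covariance $\Sigma_t=\Sigma_0+O(t)$ is the scaled covariance of the error-state EKF. Under $\phi_0$, the vectors $\eta$ and $a\doteq6\xi-3\eta$ are independent, with covariances $\mathbb I$ and $3\mathbb I$. Hence $\eta$ has conditional covariance $\mathbb I/4$ given $\xi$, and

$$y^T\Sigma_0^{-1}y'=\eta\cdot\eta'+\tfrac13a\cdot a'=2a\cdot\xi'+(\eta-a)\cdot\eta'.\tag{5}$$

The noise is *isotropic* if $B=b\mathbb I$. In that case, for cyclic $(i,j,k)$, put

$$e_i=b\Big(\frac1{I_k}-\frac1{I_j}\Big),\qquad m_i=\frac{I_j+I_k-I_i}{I_i},\qquad M=\mathrm{diag}(m_i).$$

Direct calculation gives

$$E(v)_i=e_iv_jv_k,\quad S=0,\quad 2v\cdot E(v,w)=-w\cdot E(v),\quad v\cdot[v,w]=w\cdot(\mathbb I+M)E(v).\tag{6}$$

For a nonspherical body at least two $e_i$ are nonzero and at most one $m_i$ is zero, so some $e_im_i\ne0$.

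### The model families

A Gaussian in a chart is always restricted to the image of the chart and normalized. For a center $\mu=(R_\mu,\ell_\mu)$, write $x_\mu=\log^\vee(R_\mu^TR)$.

- $\mathcal G_\times$ consists of the zero-mean Gaussians in $(x_\mu,\ell-\ell_\mu)$, with any center and covariance. These are the Gaussians on the direct product group.
- $\mathcal G_\ltimes$ is the corresponding family on the group of [1], where the state is $h=\left(\begin{smallmatrix}R^T&\ell\\0&1\end{smallmatrix}\right)$. By (1), the translational part of $\log(h\mu^{-1})$ is $J_r^{-1}(x_\mu)(\ell-\ell_\mu)+x_\mu\times\ell_\mu$. So these are the zero-mean Gaussians in $(x_\mu,J_r^{-1}(x_\mu)(\ell-\ell_\mu))$.
- $\mathcal C$ consists of all positive densities under which $\ell$ is Gaussian given $R$. The attitude marginal and the conditional mean and covariance are arbitrary. This family contains $\mathcal G_\times$, $\mathcal G_\ltimes$, the EKF of [1] and the distribution of [9].
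- $\mathcal G_\Psi$ consists of all Gaussians in a *fixed chart* $\Psi(X,V)$. By this we mean a smooth, time-independent diffeomorphism from the domain of $(X,V)$ onto an open subset of $\mathbb R^6$.

## IV. Short-Time Solution of the Fokker–Planck Equation

From now on densities are taken with respect to $dy$, and $p_t$ is the true density.

### A. Expansion of the Density

Let $F_t(w)$ be the endpoint of (4) with $\varepsilon=1$, driven by a continuous path $w$. The noise is additive, so $F_t(w)$ is smooth in $(t,w)$, with bounded derivatives of each order, for small $t$ and small $\|w\|_\infty$. For general $\varepsilon$ the endpoint is $\varepsilon^{-1}F_t(\varepsilon W)$. Define the action

$$A_t(y)=\min\Big\{\tfrac12\int_0^1|\dot w|^2ds:\ F_t(w)=y\Big\},$$

and let $A_t^{(d)}$ be its Taylor term of degree $d$ at zero.

**Lemma 1.** *For small $t$ the density $p_t$ exists, and $\int p_t(\log_+p_t)^2=O(\rho^2)$. There are sets $\Omega_t\subset\{|y|\le\rho\}$, whose complements have negligible mass under $p_t$ and $\phi_t$, on which*

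$$\log p_t=\Lambda_t+O(t^4),\qquad\Lambda_t\doteq\log\phi_t+\varepsilon\alpha_t+\varepsilon^2\beta_t.\tag{7}$$

*Here $\alpha_t+A_t^{(3)}$ is a linear form and $\beta_t+A_t^{(4)}$ is an even polynomial of degree at most two. The polynomials $\alpha_t,\beta_t$ are determined by $F_t$ and are smooth in $t\ge0$.*

*Proof.* Put $z=F_t'(0)W$ and write $W=\Theta z+Z$, where $\Theta z=\mathbb E[W\mid z]$. Then $z$ has density $\phi_t$, the Gaussian process $Z$ is independent of $z$, and $F_t'(0)Z=0$. The event $\{\|Z\|_\infty\le\rho,\ |z|\le2\rho\}$ has a negligible complement.

Fix $Z$ with $\|Z\|_\infty\le\rho$. On $|z|\le2\rho$, the map $z\mapsto\varepsilon^{-1}F_t(\varepsilon\Theta z+\varepsilon Z)$ is within $O(\varepsilon\rho^2)$ of the identity in $C^1$. It is therefore injective, and its image contains $\{|y|\le\rho\}$. Its inverse there is

$$z(y,Z)=y+\varepsilon g_2(y,Z)+\varepsilon^2g_3(y,Z)+O(\varepsilon^3\rho^4)$$

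in $C^1$, where $g_d$ is homogeneous of degree $d$ in $(y,Z)$. The event above contributes the density

$$\tilde p_t(y)=\mathbb E\big[\phi_t(z(y,Z))\det\partial_yz;\ \|Z\|_\infty\le\rho\big].$$

The integrand equals $\phi_t(y)\exp(\varepsilon r_1+\varepsilon^2r_2+O(\varepsilon^3\rho^5))$, where

$$r_1=-y^T\Sigma_t^{-1}g_2+\operatorname{div}_yg_2,\qquad r_2=-y^T\Sigma_t^{-1}g_3-\tfrac12g_2^T\Sigma_t^{-1}g_2+\text{a quadratic form in }(y,Z).$$

Taking expectations gives $\log\tilde p_t=\Lambda_t+O(\varepsilon^3\rho^9)$, with $\alpha_t=\mathbb Er_1$ and $\beta_t=\mathbb Er_2+\frac12\operatorname{Var}r_1$. Since $Z$ is symmetric, $\alpha_t$ is odd and $\beta_t$ is even.

Let $l_y(Z)$ be the part of $y^T\Sigma_t^{-1}g_2$ that is linear in $Z$. The parts of highest degree of $-\alpha_t$ and $-\beta_t$ are

$$y^T\Sigma_t^{-1}g_2(y,0),\qquad \big(y^T\Sigma_t^{-1}g_3+\tfrac12g_2^T\Sigma_t^{-1}g_2\big)(y,0)-\tfrac12\operatorname{Var}l_y(Z).\tag{8}$$

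On the other hand, $\varepsilon^{-2}A_t(\varepsilon y)$ is the minimum of $\frac12z^T\Sigma_t^{-1}z+\frac12\int|\dot Z|^2$, with $z=z(y,Z)$, over the Cameron–Martin space of $Z$. The minimizer is smooth in the parameters by the implicit function theorem. The minimum of $\varepsilon l_y(Z)+\frac12\int|\dot Z|^2$ is $-\frac12\varepsilon^2\operatorname{Var}l_y(Z)$. Hence the expressions in (8) are $A_t^{(3)}$ and $A_t^{(4)}$.

We next bound the full density. For $n\ge1/t$, restart (3) at time $t-n^{-2}$ from a state with $|\ell|\le n$. In the rescaled equations, the linear terms $tG,tL$ become $O(1/n)$. The same change of variables applies with $\varepsilon=n^{-3}$ and radius $n$ in place of $\rho$. So, outside an event of probability $O(n^{-2})$, the state has density $O(n^{12})$ with respect to Haar measure.

Letting $n\to\infty$ proves absolute continuity. The set where the full Haar density exceeds $n^{14}$ has measure at most $n^{-14}$, and hence probability $O(n^{-2})$. Integrating this tail bound gives $\int p_t(\log_+p_t)^2=O(\rho^2)$.

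Finally, let $\Omega_t=\{|y|\le\rho:\ p_t-\tilde p_t\le t^4\tilde p_t\}$. On this ball, $p_t-\tilde p_t$ is nonnegative with negligible mass, and $\tilde p_t/\phi_t\to1$ uniformly. Markov's inequality finishes the proof. ∎

For isotropic noise, $F_0$ commutes with the half-turns about the principal axes. No nonzero linear form is invariant under these rotations, so **$\alpha_0$ has no linear part** in that case.

### B. From Densities to Errors

**Lemma 2.** *Let $t^3\le\delta_t\le t^{3/2}$, and let $g$ be a polynomial.*

*(a) Let $\mathcal P$ be either the polynomials of degree at most two in $y$, or the functions that are polynomials of degree at most $d$ in $\eta$ for each $\xi$. Suppose that densities $q_t$ satisfy $\log q_t-\Lambda_t=f_t-\delta_t(g+o(1))$ pointwise, with $f_t\in\mathcal P$. Then*

$$\liminf\delta_t^{-2}\mathcal D_t(q_t)\ge\tfrac12\operatorname{dist}^2_{L^2(\phi_0)}(g,\mathcal P).$$

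*(b) Let $q_t$ be positive functions with negligible mass outside $|y|\le\rho$. Suppose that, for some fixed $n$, we have $\log q_t\ge-t^{-n}(1+|\ell|)^n$ everywhere and $|\Lambda_t-\log q_t|\le n\delta_t(1+|y|)^n$ on $|y|\le\rho$. Then the normalized $q_t$ have error $O(\delta_t^2)$. If also $(\Lambda_t-\log q_t)/\delta_t\to g$, the error is at most $\delta_t^2(\frac12\int g^2\phi_0+o(1))$.*

*Proof.* (a) Take a sequence realizing the lower limit. By the Borel–Cantelli lemma we may thin it so that almost every $y$ eventually lies in $\Omega_t$. Then, almost everywhere, $p_t\to\phi_0$ and

$$r_t\doteq\log(q_t/p_t)=f_t-\delta_t(g+o(1)).$$

Consider the first choice of $\mathcal P$. If $f_t/\delta_t$ has a subsequential limit $f$, Fatou's lemma in (2) gives the lower bound $\frac12\int(f-g)^2\phi_0$. Otherwise, divide $f_t$ by its coefficient norm and extract a nonzero limit. Then $|r_t|/\delta_t\to\infty$ almost everywhere, and Fatou's lemma gives $+\infty$. For the second choice of $\mathcal P$, apply Fatou's lemma in $\xi$ first and use this argument on almost every slice.

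(b) On $\Omega_t$ we have $r_t\to0$ uniformly and $p_t\le2\phi_t$, so dominated convergence handles this part of (2). Off $\Omega_t$, both $p_t$ and $q_t$ have negligible mass. By Lemma 1 and the moment bounds on $\ell$, the second moment of $\log_+(p_t/q_t)$ under $p_t$ is at most a power of $1/t$. The remaining part of (2) is therefore negligible by the Cauchy–Schwarz inequality. ∎

We will apply (b) to charts whose scaled form is $y+\varepsilon\Xi(y)+O(\varepsilon^2)$, with $\Xi$ polynomial. For the Gaussian with mean $\varepsilon\nu$ and covariance $\Sigma_t$ in such a chart, change of variables gives

$$\Lambda_t-\log q_t=\varepsilon\big(\alpha_0+y^T\Sigma_0^{-1}(\Xi-\nu)-\operatorname{div}\Xi\big)+O(\varepsilon t)+O(\varepsilon^2).\tag{9}$$

The remainders carry polynomial factors in $y$, and the term $O(\varepsilon t)$ is absent when $G=L=0$. The tail condition in (b) holds because the image of $\{|y|\le\rho\}$ contains the ball of radius $\rho/2$. The global condition holds for the charts below because they grow at most linearly in $\ell$ and their Jacobians are bounded below.

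### C. The Coefficients

**Lemma 3.** *The cubic $P\doteq-A_0^{(3)}$ is*

$$P=\tfrac13S(\eta)+\tfrac16\big(\eta\cdot E(\eta,a)-a\cdot E(\eta)\big)+\tfrac1{30}\big(\eta\cdot E(a)-a\cdot E(\eta,a)+a\cdot[a,\eta]\big).\tag{10}$$

*For isotropic noise, $A_t^{(3)}(0,v)=tT(v)+O(t^2)$ and $A_0^{(4)}(0,v)=Q(v)$, where*

$$T(v)=\frac{E(v)\cdot\big(4(U+U^T)+M(U-U^T-4G)\big)v}{140},\qquad Q(v)=-\frac{|ME(v)|^2}{1400}.\tag{11}$$

*Here $U=G+L$, and the matrices are evaluated at time zero.*

*Proof.* At $t=0$, the path $\Theta y$ is $w(s)=s\eta+s(1-s)a$. The quadratic term of $F_0$ at this path is

$$-g_2(y,0)=\Big(\int_0^1\big((1-s)E(w)+\tfrac12\big[\textstyle\int_0^sw,\,w\big]\big)ds,\ \displaystyle\int_0^1E(w)\,ds\Big).$$

We have $[\int_0^sw,w]=\frac16s^4[a,\eta]$. So (5) and (8) give $P=\int\dot w\cdot E(w)\,ds+\frac1{30}a\cdot[a,\eta]$, and integrating yields (10).

For (11), treat $\varepsilon$ and $t$ as independent and expand $\varepsilon^{-2}A_t(0,\varepsilon v)$ to second order. The minimizing path has the form $\xi=\gamma v+\zeta$, where $\gamma=s^3-s^2$. The correction $\zeta$ is of first order, and $\zeta,\dot\zeta$ vanish at both ends. Write $E=E(v)$. We omit pure $t^2$ terms, which do not affect $T$ or $Q$.

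Solving (4) for $\eta$ and for the control gives $\eta=\dot\gamma v+\eta_1+\eta_2$ and $\dot w=\ddot\gamma v+u_1+u_2$, where

$$\begin{aligned}
\eta_1&=\dot\zeta-t\gamma Gv,&\eta_2&=-tG\zeta-\tfrac\varepsilon2[v,\gamma\eta_1-\dot\gamma\zeta],\\
u_1&=\ddot\zeta-\varepsilon\dot\gamma^2E-t\dot\gamma Uv,\qquad&u_2&=\dot\eta_2-2\varepsilon\dot\gamma E(v,\eta_1)-tL\eta_1.
\end{aligned}$$

The first-order action $\int\ddot\gamma\,v\cdot u_1$ involves neither $\zeta$ nor $\varepsilon$. The second-order action is $\int(\frac12|u_1|^2+\ddot\gamma\,v\cdot u_2)$. We integrate by parts and use (6), together with

$$\int\dot\gamma^3=\int\dot\gamma^4=\tfrac2{35},\qquad\int\gamma^2=\tfrac1{105}.$$

The second-order action becomes

$$\int\big(\tfrac12|\ddot\zeta|^2-\ddot\zeta\cdot\sigma\big)ds+\frac{\varepsilon^2}{35}|E|^2+\frac{\varepsilon t}{35}E\cdot(2U-MG)v,$$

$$\sigma=\varepsilon\Big(\tfrac32\dot\gamma^2\,\mathbb I+\big(\tfrac32s^4-2s^3\big)(\mathbb I+M)\Big)E+t\dot\gamma(U-U^T)v.$$

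The boundary conditions say that $\ddot\zeta$ is orthogonal to $1$ and $s$. The minimum of the integral is thus $-\frac12\int|\sigma^\perp|^2$, where $\sigma^\perp$ is the projection of $\sigma$ orthogonal to $1$ and $s$. In shifted Legendre polynomials $\pi_n$, with $\int\pi_n^2=1/(2n+1)$,

$$\sigma^\perp=\pi_2\Big(\frac\varepsilon{14}(4\mathbb I-M)E+\frac t2(U-U^T)v\Big)+\varepsilon\Big(\frac{\pi_3}{20}+\frac{3\pi_4}{140}\Big)(10\mathbb I+M)E.$$

The $\varepsilon^2$ coefficient of $\int|\sigma^\perp|^2$ is $(40|E|^2+|ME|^2)/700$. Its $\varepsilon t$ coefficient is $E\cdot(4\mathbb I-M)(U-U^T)v/70$. Substitution gives (11). ∎

## V. Lower Bounds and an Optimal Chart

### A. The Two Groups

**Theorem 1.** *For isotropic noise, and any damping, torque and initial state,*

$$\boxed{\mathcal D_t(\mathcal G_\ltimes)=\frac{t^3}{200}\sum_ie_i^2m_i^2+o(t^3),\qquad\mathcal D_t(\mathcal G_\times)=\frac{t^3}{200}\sum_ie_i^2(m_i^2+5m_i+25)+o(t^3).}$$

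*Both constants are positive for a nonspherical body. Both are attained by the noise-free center and the linearized covariance.*

*Proof.* At the noise-free center, the scaled charts have $\Xi=0$ for $\mathcal G_\times$ and $\Xi=(0,\frac b2(I^{-1}\xi)\times\eta)$ for $\mathcal G_\ltimes$. Both have zero divergence. By (5), (6) and (10), the cubic $g=P+y^T\Sigma_0^{-1}\Xi$ is, respectively,

$$g_\times=-\tfrac14a\cdot E(\eta)+\tfrac1{60}\eta\cdot(5\mathbb I+2M)E(a),\qquad g_\ltimes=\tfrac1{30}\eta\cdot ME(a).$$

The monomials $a_i\eta_j\eta_k$ and $\eta_ia_ja_k$ have variances $3$ and $9$. They are orthogonal to each other and to all quadratic polynomials. So $\frac12\int g^2\phi_0$ is the stated constant, and (9) with $\nu=0$ gives the upper bounds.

For the lower bounds, let $q_t$ belong to either family and have error $O(t^3)$. Pinsker's inequality gives $q_t\to\phi_0$ in $L^1$. We first show that the center $\mu$ has bounded scaled coordinates.

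Let $d$ be the angle between $R_\mu$ and $R^*$. The density of $x_\mu$ decreases along rays, so

$$q_t(|x_\mu|\le2d)\le64\,q_t(|x_\mu|\le d/2).$$

If $d/\varepsilon\to\infty$ along a sequence, the left side tends to one and the right side to zero. Hence $d=O(\varepsilon)$.

Next, $q_t$ is invariant under negation in its chart. This sends $\ell-\ell_\mu$ to $-(\ell-\ell_\mu)$ or to $-e^{\hat x_\mu}(\ell-\ell_\mu)$. A fixed ball in $y$ has $q_t$-mass above $1/2$, so it contains some state together with its image. Since $x_\mu$ is small there, $\ell_\mu-\ell^*=O(t^{1/2})$.

The Baker–Campbell–Hausdorff formula now shows that, after an affine change, the chart at $\mu$ is $y+\varepsilon\Xi(y)+O(\varepsilon^2)$ in $C^1$ on bounded sets. Thus

$$\log q_t=f_t\big(y+\varepsilon\Xi+O(\varepsilon^2)\big)+O(\varepsilon^2)$$

with $f_t$ quadratic. The $L^1$ convergence forces $f_t\to\log\phi_0$. Therefore $\log q_t-\Lambda_t$ is a quadratic polynomial minus $\varepsilon(g+o(1))$, and Lemma 2(a) applies. ∎

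In particular, under isotropic noise no refinement of the moment equations of [1], [2] can improve on the linearized covariance at order $t^3$.

### B. All Conditionally Gaussian Models

**Theorem 2.** *For any body, noise, damping, torque and initial state,*

$$\boxed{\mathcal D_t(\mathcal C)=\frac{\|S\|^2}{1152}\,t^3+o(t^3).}$$

*The constant vanishes exactly when $\ell^T(BB^T)^{-1}\ell$ is conserved by torque-free motion. For a nonspherical body, this means that $(BB^T)^{-1}$ is a linear combination of $\mathbb I$ and $I^{-1}$.*

*For isotropic noise,*

$$\mathcal D_t(\mathcal C)=\frac{\|T\|^2}{128}\,t^5+o(t^5).$$

*If in addition $T=0$ and the body is nonspherical, then $\mathcal D_t(\mathcal C)$ lies between two positive multiples of $t^6$ for small $t$.*

*Proof.* For $q\in\mathcal C$, the function $\log q$ is quadratic in $\eta$ for each $\xi$. The terms of $\Lambda_t$ of degree at least three in $\eta$ are

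$$-\varepsilon A_t^{(3)}(0,\eta)-\varepsilon^2A_t^{(4)}(0,\eta)+\varepsilon^2(\text{terms linear in }\xi\text{ and cubic in }\eta).\tag{12}$$

The conditional covariance of $\eta$ is $\mathbb I/4$. A homogeneous $f(\eta)$ of degree $d$ therefore has squared distance $4^{-d}\|f\|^2$ from the functions of lower degree in $\eta$.

Apply Lemma 2(a) with $d=2$ and $(\delta_t,g)=(\varepsilon,S/3)$, or with $(\varepsilon t,-T)$ for isotropic noise. This gives the first two lower bounds. Applying it with $d=3$ and $(\delta_t,g)=(\varepsilon^2,-Q)$ gives

$$\liminf t^{-6}\mathcal D_t(\mathcal C)\ge\|Q\|^2/512,$$

which is positive for a nonspherical body.

For the upper bounds, let $g_0$ be the projection of $g$ on the functions quadratic in $\eta$. It is a polynomial. On $|\xi|\le\rho$, define $\log q_t$ by deleting (12) from $\Lambda_t$ and adding $\delta_tg_0$. Elsewhere put $q_t=\phi_t$. Then $|\log(q_t/\phi_t)|\le o(1)(1+|\eta|^2)$, so the normalized $q_t$ lies in $\mathcal C$ and Lemma 2(b) gives the matching constants. If $T=0$, then (12) is $O(t^3)$, and deleting it gives error $O(t^6)$.

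Finally, put $\ell=Bv$ and $D=(BB^T)^{-1}$. Then $S(v)=D\ell\cdot(\ell\times I^{-1}\ell)$, which is the derivative of $\frac12\ell^TD\ell$ along free motion. For distinct $i,j,k$, the coefficient of $\ell_j^2\ell_k$ is $\pm(I_k^{-1}-I_j^{-1})D_{ij}$. For a nonspherical body at least two of these differences are nonzero, so $S=0$ forces $D$ to be diagonal. The coefficient of $\ell_1\ell_2\ell_3$ is then the triple product of the diagonals of $D$, $\mathbb I$ and $I^{-1}$. ∎

### C. A Chart with Error $O(t^5)$

When $S\ne0$, Theorem 2 shows that no chart affine in momentum improves the order $t^3$. The construction below rotates $X$ and $V$ together, by an angle cubic in $V$. To leading order this preserves the Gaussian exponent, and the Jacobian supplies the missing skewness.

By (10), $P-\frac13S(\eta)$ vanishes whenever $\xi$ is a multiple of $\eta$. It therefore equals $\eta\cdot Y_1(\xi)-\xi\cdot Y_2(\eta)$, for quadratic vector fields with $v\cdot Y_i(v)=0$. Such fields satisfy $v\times\operatorname{curl}Y_i=-3Y_i$. Defining matrices by $H_iv=\frac13\operatorname{curl}Y_i(v)$, we obtain

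$$P=\tfrac13S(\eta)+(\xi\times\eta)\cdot(H_1\xi+H_2\eta).\tag{13}$$

For isotropic noise, substitution in (10) shows that (13) holds with

$$H_1=\frac{3b}5\Big(\frac{2I^2}{\det I}-3I^{-1}\Big),\qquad H_2=-\frac{3b}5\Big(\frac{I^2}{\det I}+I^{-1}\Big).\tag{14}$$

**Theorem 3.** *Put $\theta(V)=\frac1{12}E(V)\times V$, and define near the origin*

$$\boxed{\Psi(X,V)=\Big(X+\theta(V)\times X,\ \ V+\theta(V)\times V+\tfrac16V\times H_1X+\tfrac14X\times H_2V\Big).}$$

*Cut off the nonlinear terms smoothly outside a sufficiently small ball. Then $\Psi$ is a fixed chart depending only on $I$ and $B$, and $\mathcal D_t(\mathcal G_\Psi)=O(t^5)$ for every damping, torque and initial state. If $C=0$, $N^*=0$ and $\ell(0)=0$, the error is $O(t^6)$.*

*These bounds are achieved with the linearized covariance. For isotropic noise one may take $\theta=0$ and zero mean.*

*Proof.* The nonlinear terms vanish to second order at the origin. With a small enough cutoff, $\|\Psi'-\mathbb I\|<1/2$, so $\Psi$ is a diffeomorphism.

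On $|y|\le\rho$, the scaled chart is exactly $y+\varepsilon\Xi(y)$, where $\Xi$ consists of the nonlinear terms evaluated at $(\xi,\eta)$. By (5), the terms containing $\theta$ contribute nothing to $y^T\Sigma_0^{-1}\Xi$. The other terms contribute

$$(4\eta-6\xi)\cdot\big(\tfrac16\eta\times H_1\xi+\tfrac14\xi\times H_2\eta\big)=-(\xi\times\eta)\cdot(H_1\xi+H_2\eta).$$

Euler's vector field has zero divergence, and hence so does $E$. It follows that $\operatorname{curl}(E(\eta)\times\eta)=4E(\eta)$, and

$$\operatorname{div}\Xi=\eta\cdot\operatorname{curl}\theta+\text{a linear form}=\tfrac13S(\eta)+\text{a linear form}.$$

By (13), all cubic terms in the bracket in (9) cancel. Choose $\nu$ to cancel the remaining linear form. Lemma 2(b) then applies with $\delta_t=t^{5/2}$, and with $\delta_t=t^3$ when $G=L=0$.

For isotropic noise $S=0$, so $\theta$ is not needed. With (14), the linear form vanishes by the half-turn symmetry. ∎

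### D. No Fixed Chart Has a Better Order

**Theorem 4.** *Let the body be nonspherical, the noise isotropic, $\ell(0)=0$ and $N^*=0$. Let $\Psi$ be any fixed chart.*

*(a) If $C=\mathrm{diag}(C_i)$ satisfies $\sum_ie_iC_i/I_i\ne0$, then for at least one of the dampings $C$ and $2C$,*

$$\boxed{\limsup_{t\to0}\,t^{-5}\,\mathcal D_t(\mathcal G_\Psi)>0.}$$

*(b) If $C=0$, then $\limsup_{t\to0}t^{-6}\mathcal D_t(\mathcal G_\Psi)>0$.*

The proof uses only the form of the model near the initial state. It therefore covers the exponential chart at that state of every smooth Lie group law on phase space.

*Proof.* An affine change gives $\Psi(0)=0$ and $\Psi'(0)=\mathbb I$. Write $\Psi=(\Psi_X,\Psi_V)$. Suppose that $q_t\in\mathcal G_\Psi$ has error $o(t^k)$, where $k=5$ or $6$. By (2) and Lemma 1,

$$f_t\circ\Psi+\log|\det\Psi'|-\Lambda_t=o(t^{k/2})\quad\text{locally in measure in }y,\tag{15}$$

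for some quadratic polynomials $f_t$.

Expand the coefficients of $\Lambda_t$ in $t$, keep the terms up to order $t^3$ at fixed $y$, and return to $(X,V)$. The parities in Lemma 1 make all powers of $t$ integers. Thus, for bounded $y$,

$$\Lambda_t=\sum_{n=-3}^3t^n\lambda_n(X,V)+O(t^{7/2}).$$

The polynomial $\lambda_{-3}=-6|X|^2+O(|X|^3)$ does not depend on $V$. Since $\alpha_0$ has no linear part, Lemma 3 gives

$$\lambda_1(0,V)=\text{const}+\chi_C(V)-T_C(V)-Q(V),\qquad T_C=-\frac2{35}V_1V_2V_3\sum_i\frac{e_iC_i}{I_i}.\tag{16}$$

Here $\chi_C$ is the quadratic form arising from the $t^2$ coefficient of $\Sigma_t^{-1}$. In the present setting $F_t$ depends on $t$ and $C$ only through $tC$. Hence $\chi_{2C}=4\chi_C$ and $\chi_0=0$.

Give each component of $X$ weight 3 and each component of $V$ weight 1.

*Claim.* For $n\in\{-3,1\}$ there is a quadratic polynomial $f$ such that $f\circ\Psi-\lambda_n$ has no Taylor terms of weight at most $r=k-2n$.

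To prove this, choose seven distinct numbers $\kappa_j>0$ and coefficients $c_j$ with $\sum_jc_j\kappa_j^m=\delta_{mn}$ for $-3\le m\le3$. Combine (15) at the times $\kappa_jt$ with these coefficients. The Jacobian cancels because $n\ne0$. We obtain quadratic polynomials $g_t$ with

$$\Delta_t\doteq g_t\circ\Psi-\lambda_n=o(t^{r/2})\quad\text{locally in measure in }y.$$

Let $r'=\max(r,6)$, let $\Delta_t^{[w]}$ be the Taylor part of weight $w$, and let $|\cdot|$ be a coefficient norm. The Taylor remainder beyond weight $r'$ is $O(t^{(r'+1)/2}(1+|g_t|))$. Consequently

$$t^{w/2}|\Delta_t^{[w]}|=o\big(t^{r/2}+t^{r'/2}|g_t|\big)\qquad(w\le r').$$

The Taylor terms of $g_t\circ\Psi$ of degree at most two determine $g_t$, and they have weight at most six. So $|g_t|=O(1+\max_{w\le6}|\Delta_t^{[w]}|)$, which gives $t^{r'/2}|g_t|=O(t^{r/2})$. Hence $\Delta_t^{[w]}\to0$ for all $w\le r$. The truncations of the functions $f\circ\Psi$ at weight $r$ form a finite-dimensional linear space, which is closed. This proves the claim.

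For $n=-3$, comparison of terms of degree at most two gives $f=-6|X|^2$. Since $r\ge11$, it follows that $\Psi_X(0,V)=O(|V|^6)$. The claim for $n=1$ then gives a quadratic polynomial $\tilde f$ on $\mathbb R^3$ with

$$\lambda_1(0,V)=\tilde f\big(\Psi_V(0,V)\big)+O(|V|^{k-1}).\tag{17}$$

The map $V\mapsto\Psi_V(0,V)$ is a local diffeomorphism. So if the left side of such an identity has no linear or quadratic terms, then $\tilde f$ is constant.

In case (b), $k=6$ and the left side of (17) is a constant minus $Q$. This forces $Q=0$, a contradiction. In case (a), subtract four times (17) for $C$ from (17) for $2C$. By (16), the left side is a constant plus $2T_C+O(|V|^4)$. This forces $T_C=0$, again a contradiction. ∎

## VI. Numerical Results

We evaluate the constants for the example of [1], in which $I=\mathrm{diag}(2.070,1.532,1.236)$ and $B=C=\mathbb I$. The values come from the formulas above, not from simulation.

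### A. Evaluation Metric

The score in [1] is computed in each method's own coordinates, so it also contains the mean log-Jacobian of those coordinates. Since $\det J_r(x)=1-|x|^2/12+O(|x|^4)$, this adds $|\omega^*(0)|^2t^2/12+O(t^3)$ to the EKF score when $R(0)=\mathbb I$. The error $\mathcal D_t$ has no such term. The values below should therefore not be compared directly with the plots in [1].

### B. Constants

Here $e=(0.1563,-0.3260,0.1696)$ and $m=(0.337,1.158,1.914)$. The chart of Theorem 3 has

$$H_1=\mathrm{diag}(0.442,-0.456,-0.989),\qquad H_2=-\mathrm{diag}(0.946,0.751,0.719).$$

Trajectory 1 of [1] starts at rest and has $T=0$. Trajectory 2 starts at $\ell=(0,1,1)$ and has

$$140\,T\approx-0.277v_1^2v_2-0.507v_1^2v_3+0.087v_2^2v_3-0.084v_2v_3^2.$$

| Best model in the family | Trajectory 1 | Trajectory 2 |
|---|---|---|
| Direct product group | $2.58\times10^{-2}\,t^3$ | $2.58\times10^{-2}\,t^3$ |
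| Cotangent bundle group | $1.25\times10^{-3}\,t^3$ | $1.25\times10^{-3}\,t^3$ |
| Chart of Theorem 3 | $O(t^5)$ | $O(t^5)$ |
| All conditionally Gaussian models | order $t^6$ | $2.8\times10^{-7}\,t^5$ |

For this body, the group of [1] gains a factor of about 20.6 over the direct product, and the new chart gains two further powers of $t$. If the noise is changed to $B=\mathrm{diag}(1,2,1)$, the best conditionally Gaussian model has leading error $2.1\times10^{-4}\,t^3$, while Theorem 3 still gives $O(t^5)$.

## VII. Conclusions & Future Work

From a known initial state and under nondegenerate noise, one polynomial change of coordinates reduces the short-time error of Gaussian propagation to $O(t^5)$. For nonspherical bodies under isotropic noise, Gaussians on the cotangent bundle group cannot do better than order $t^3$, and no fixed chart achieves $o(t^5)$ for all dampings.

Theorem 4 does not cover charts that change with time, or a chart tuned to a single nonzero damping. The bounds are asymptotic and do not rank the models at a given finite time. Extending them to uncertain initial states and singular noise matrices would be the next step toward their use in a filter.
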